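\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\btau}{\boldsymbol{\tau}}

\begin{document}

\title{\textbf{Global Finite-Time Motion Planning of Curvature-Constrained Robots on Narrow Closed Paths: Sufficient Conditions and an Obstruction}}
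\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A forward-moving robot with minimum turning radius $\rho$ can be brought to a target configuration by steering it onto a closed path through that configuration. A recent vector field design achieves this in finite time and without input saturation, but only for circles of radius greater than $3\rho$ and only from almost every initial configuration. We obtain finite-time convergence from every initial configuration, by continuous, static and saturation-free feedback, for three classes of smooth closed paths whose curvature is less than $1/\rho$ in absolute value. First, we treat all star-shaped paths, together with a class defined by a tangency condition on the outer offset, which includes two round loops joined by a straight corridor of any length and any width. Both classes contain paths with arbitrarily narrow necks. Second, we treat all paths whose inner offset at distance $\rho$ is a Jordan curve. Third, we show that some geometric condition is needed. For every $b\in[0,\rho)$ there is a path within the curvature bound whose inner offset at distance $b$ is a Jordan curve, and which no continuous static steering law obeying the bound makes globally attractive. For $b=0$ the path itself is a Jordan curve. The three conditions are sufficient, and we do not characterize all stabilizable paths.
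\end{abstract}

\section{Introduction}\label{sec:1}
\IEEEPARstart{P}{atrolling}, loitering and docking all require a mobile robot to reach a prescribed position with a prescribed heading, either once or repeatedly. Car-like vehicles and fixed-wing aircraft cannot move sideways, and the curvature of their trajectories cannot exceed a bound $\bar\kappa=1/\rho$. A common strategy is to draw a closed path through the target and make it attractive by feedback. Ideally the feedback is a continuous function of the current configuration alone, stays inside the actuator limits, and brings the robot exactly onto the path.

Vector field (VF) methods implement this strategy by aligning the heading with a planar field. Qiao \emph{et al.} \cite{qiao} designed a field of bounded curvature and a controller that converges asymptotically to a circle. Xiao \emph{et al.} \cite[Thms.~3 and 4]{xiao} then obtained finite-time convergence without saturation. Their theorem has three restrictions: the path is a circle, its radius is at least $(3+2\gamma)\rho$ for a gain $\gamma\in(0,1)$, and a nonempty set of initial configurations of measure zero is excluded. They leave general paths as future work.

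Other methods relax some of these restrictions. Lyapunov functions built from the center of the turning circle stabilize circular motion \cite{sepulchre} and motion around convex loops \cite{paley}. Maillot \emph{et al.} \cite{maillot} reach even the circle of radius $\rho$ with smooth bounded feedback. These results are asymptotic. Zhang and Leonard \cite{zhang} treat more general closed curves, for initial positions in a compact set. Sliding mode controllers \cite{balluchi,xue} respect the curvature bound on general paths, but they are discontinuous and their guarantees hold near the path. The singularity-free guiding vector field \cite{yao} converges globally by adding a virtual coordinate, so the controller is dynamic. We know of no published result giving global finite-time convergence to a nonconvex closed path by continuous static feedback under a prescribed curvature bound. Two difficulties arise.

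The first is that a planar field tangent to a Jordan curve vanishes somewhere inside it. The heading error is undefined at that point, and driving the error to zero elsewhere typically leaves an unstable orbit. Global convergence therefore calls for a mechanism other than alignment.

The second is that distant parts of a path may lie closer together than a turning diameter. A robot that narrowly misses one part may then be deflected by another, and the deflections may repeat forever. We show that on some paths this cannot be prevented.

Our contributions are as follows. Throughout, paths are smooth and closed, and their curvature is strictly below $\bar\kappa$ in absolute value.

First, we construct guiding fields for the \emph{turning center} of the robot instead of its position (Propositions~\ref{prop:outer} and \ref{prop:inner}). For this point the curvature constraint is one-sided.

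Second, we prove global finite-time stability, with saturation-free steering, for all star-shaped paths and for paths whose outer offset satisfies the tangency condition (A2) below (Theorem~\ref{thm:outer}). The necks of these paths may be arbitrarily narrow. We prove the same when the inner offset at distance $\rho$ is a Jordan curve (Theorem~\ref{thm:inner}). A speed law then solves the motion planning problem of \cite{xiao} from every initial configuration (Theorem~\ref{thm:speed}). In particular, every circle of radius greater than $\rho$ is covered.

Third, we construct a Jordan path that no continuous static steering law within the curvature bound makes globally attractive. The same construction shows that the distance $\rho$ in Theorem~\ref{thm:inner} cannot be replaced by any $b\in[0,\rho)$ (Theorem~\ref{thm:obstruction}). Unlike the topological obstructions studied in \cite{kvalheim}, this one depends on scale: it disappears when the path is enlarged.

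Section~\ref{sec:2} formulates the problem, Section~\ref{sec:3} constructs the fields, and Section~\ref{sec:4} gives the control laws and convergence results. Section~\ref{sec:5} presents the obstruction, and Section~\ref{sec:6} concludes. The proofs are in the appendices. The article is theoretical and reports no experiments.

\textit{Notations:} We write $\mathbb S^1=\R/2\pi\mathbb Z$, $\bE=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $\bd(\theta)=[\cos\theta,\sin\theta]^\top$ and $\bn(\theta)=\bE\bd(\theta)$. The Hessian of $f$ is $\nabla^2f$, and smooth means $C^\infty$. Curvature is positive for left turns. Along a robot trajectory, a prime denotes the derivative with respect to arc length. For a function of one variable it denotes the ordinary derivative.

\textit{Basic concepts:} A Jordan curve is a simple closed curve. It is \emph{star-shaped} about $\bo$ if, in polar coordinates centered at $\bo$, it is the graph of a smooth positive function of the angle. Jordan curves are oriented counterclockwise; the clockwise case follows by reflection. A compact set is \emph{globally finite-time stable} if it is Lyapunov stable and every solution reaches it at a finite value of the independent variable (cf.\ \cite{bhat}).

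\section{Problem Formulation}\label{sec:2}
\subsection{Kinematic Model and Input Constraints}
We use the model of \cite{xiao}. The configuration $\bq=(\bxi,\theta)\in\mathcal C=\R^2\times\mathbb S^1$ obeys
\begin{equation}\label{eq:model}
\dot\bxi=v\,\bd(\theta),\qquad \dot\theta=\omega,\qquad
(v,\omega)\in\mathcal U=\{v_-\le v\le v_+,\ |\omega|\le\bar\omega,\ |\omega|\le\bar\kappa v\},
\end{equation}
where $0\le v_-\le v_+$, $v_+>0$, $\bar\omega>0$ and $\bar\kappa v_-\le\bar\omega$. A \emph{steering law} is a function $\kappa_c:\mathcal C\to[-\bar\kappa,\bar\kappa]$, applied through $\omega=v\kappa_c$. In terms of the arc length $s$, the closed loop is
\begin{equation}\label{eq:closed}
\bxi'=\bd(\theta),\qquad \theta'=\kappa_c(\bq).
\end{equation}

\subsection{Closed Paths and Their Offsets}
\begin{definition}
A \emph{feasible path} is a smooth closed unit-speed curve $\Gamma$ whose curvature satisfies $|\kappa_\Gamma|<\bar\kappa$. If $\theta_\Gamma$ is its tangent angle, its \emph{lift} is the curve $\Lambda=(\Gamma,\theta_\Gamma)\subset\mathcal C$, and its \emph{offset} at signed distance $b$ is $\Gamma_b=\Gamma+b\,\bn(\theta_\Gamma)$.
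\end{definition}

The offsets $\Gamma_\rho$ and $\Gamma_{-\rho}$ are traced by the centers of the left and right turning circles, and we call them the inner and outer offsets. For $|b|\le\rho$ the curve $\Gamma_b$ is regular, with tangent $\bd(\theta_\Gamma)$. We consider three conditions.
\begin{itemize}
\item[(A1)] $\Gamma_{-\rho}$ is star-shaped about a point $\bo$.
\item[(A2)] $\Gamma_{-\rho}$ is a Jordan curve whose interior contains the closed disc of radius $2\rho$ about a point $\bo$, and $\Gamma_{-\rho}$ is nowhere tangent, in the clockwise direction, to a circle centered at $\bo$.
\item[(A3)] $\Gamma_{\rho}$ is a Jordan curve.
\end{itemize}
Each condition implies that $\Lambda$ is embedded, since a point of $\Lambda$ determines the corresponding point of every offset.

\begin{example}\label{ex:star}
Every star-shaped feasible path satisfies (A1). Indeed, $(\bo-\Gamma)^\top\bn>0$, and passing to $\Gamma_{-\rho}$ adds $\rho$ to this quantity. Hence the polar angle of $\Gamma_{-\rho}$ increases strictly and lags $\theta_\Gamma$ by an angle in $(0,\pi)$, so its total increase is $2\pi$. In particular, (A1) holds for every circle of radius $r>\rho$. \hfill$\blacktriangleleft$
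\end{example}

\begin{example}\label{ex:dumbbell}
Join two discs of radius greater than $\rho$ by a straight corridor along their line of centers, and round the four corners with arcs of radius greater than $\rho$. The outer offset of the boundary has the same form. Let $\bo$ be the center of the first disc. The offset is tangent to circles about $\bo$ only along the first loop and at the far end of the second, and these tangencies are counterclockwise. Thus (A2) holds, also after a slight smoothing of the junctions, however long and narrow the corridor is. \hfill$\blacktriangleleft$
\end{example}

\begin{example}
A feasible Jordan path satisfies (A3) if each closed disc of radius $\rho$ tangent to it from inside meets it only at the point of tangency. \hfill$\blacktriangleleft$
\end{example}

\subsection{Global Finite-Time Motion Planning}
\begin{problem}\label{pro:steer}
Given a feasible path with embedded lift $\Lambda$, find a continuous steering law, smooth on $\mathcal C\setminus\Lambda$, such that $|\kappa_c|<\bar\kappa$ everywhere and $\Lambda$ is globally finite-time stable for \eqref{eq:closed}.
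\end{problem}

Such a law has unique forward solutions. They are unique off $\Lambda$ by smoothness, cannot leave $\Lambda$ by stability, and on $\Lambda$ must run along the path at unit speed.

From now on lengths are measured in units of $\rho$, so that $\rho=\bar\kappa=1$.

\section{Design of Vector Fields for the Turning Centers}\label{sec:3}
If the robot moves with curvature $\kappa$, the point $\bc=\bxi+b\,\bn(\theta)$ satisfies
\begin{equation}\label{eq:center}
\bc'=(1-b\kappa)\,\bd(\theta).
\end{equation}
Where $1-b\kappa>0$, its trajectory has curvature $K=\kappa/(1-b\kappa)$. For $b=-1$, the constraint $|\kappa|<1$ becomes $K<1/2$, so the right center may turn right as sharply as we wish. Likewise, the left center may turn left as sharply as we wish. It is therefore enough to construct fields with a one-sided curvature bound, and only on one side of the offset.

\begin{proposition}[Outer field]\label{prop:outer}
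Let $\Gamma$ be feasible and satisfy (A1) or (A2) with $\bo=\boldsymbol 0$. There are constants $\lambda,\eta>0$, an open neighborhood $\Omega$ of the closed exterior of $\Gamma_{-1}$ with $\boldsymbol 0\notin\overline\Omega$, and a smooth function $F:\Omega\to\R$ with the following properties.
\begin{itemize}
\item[1)] $F$ is zero on $\Gamma_{-1}$, positive outside and negative inside. The set $\{F\ge-\eta\}$ is closed in $\R^2$, and $F(\bc)=\exp(\lambda\|\bc\|)$ for large $\|\bc\|$.
\item[2)] $\nabla F(\bc)$ is never a nonpositive multiple of $\bc$.
\item[3)] The integral curves of $\bE\nabla F$ have curvature less than $1/2$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:outer}.\end{IEEEproof}

\begin{proposition}[Inner field]\label{prop:inner}
Let $\Gamma$ be feasible and satisfy (A3). After a translation, there are $b>1$ with $b\kappa_\Gamma<1$ and a continuous proper function $R:\R^2\to[0,\infty)$ with the following properties.
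\begin{itemize}
\item[1)] $R(\bc)=\|\bc\|$ near $\boldsymbol 0$. Away from $\boldsymbol 0$, $R$ is smooth and positive, and $\nabla R\ne\boldsymbol 0$.
\item[2)] $\Gamma_b$ is a Jordan curve and equals $\{R=1\}$.
\item[3)] On $\{0<R\le3\}$, the integral curves of $\bchi=R\,\bE\nabla R/\|\nabla R\|$ have curvature greater than $-1/(1+b)$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:inner}.\end{IEEEproof}

\begin{remark}
Retuning the field of \cite{xiao} would not cover all feasible circles. By \cite[Lemma~2]{xiao}, its curvature at radial ratio $x$ is $(x\psi_\tau)'/(rx)$, where the gain $\psi_\tau$ is bounded and $\psi_\tau(1)=1$. If this curvature is at most $1$, integration over $(0,1)$ gives $1\le r/2$. No choice of gains in that family therefore admits a radius below $2\rho$. \hfill$\blacktriangleleft$
\end{remark}

\section{Design of Saturation-Free Control Laws and Convergence Results}\label{sec:4}
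\subsection{Finite-Time Error Dynamics}
Near the path, both laws reduce the errors to a double integrator, which we stabilize by the implicit Lyapunov function method \cite{korobov,polyakov}. For $\varepsilon>0$ and $(e,z)\ne(0,0)$, let $S(e,z)$ be the positive root of
\begin{equation}\label{eq:S}
\frac{e^2}{S^6}+\frac{z^2}{\varepsilon^2S^4}=1,
\end{equation}
and let $S(0,0)=0$. Then $S$ is continuous, and smooth away from the origin. Put $\hat e=e/S^3$, $\hat z=z/(\varepsilon S^2)$ and $D=3\hat e^2+2\hat z^2\in[2,3]$. Since $|e|/S^2\le S$ and $|z|/S\le\varepsilon S$, the ratios $e/S^2$ and $z/S$ extend continuously by zero to the origin. Along any curve with $e'=az$, differentiating \eqref{eq:S} gives
\begin{equation}\label{eq:Sprime}
S'=\frac{z}{D\varepsilon^2S^3}\Big(z'+\varepsilon^2a\frac{e}{S^2}\Big).
\end{equation}

\begin{lemma}\label{lem:ft}
Let $0<m_1\le m_2$, and let $(e,z)$ solve
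\begin{equation}\label{eq:error}
e'=az,\qquad z'=-\varepsilon^2a\frac{e}{S^2}-k\frac{z}{S},
\end{equation}
where $a$ and $k$ vary continuously in $[m_1,m_2]$. Then $S$ is nonincreasing, and it vanishes after an interval of length at most $CS(e(0),z(0))$, where $C$ depends only on $\varepsilon,m_1,m_2$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:ft}.\end{IEEEproof}

\subsection{Steering With the Outer Field}
Assume (A1) or (A2), take $F$ from Proposition~\ref{prop:outer}, and let $\bc=\bxi-\bn(\theta)$. Choose $r_0\in(0,1)$ such that the disc $\|\bc\|\le r_0$ misses $\overline\Omega$, and $r_1$ such that $F=\exp(\lambda\|\bc\|)$ for $\|\bc\|\ge r_1$.

For $\bc\ne\boldsymbol 0$, let $\psi\in[0,2\pi)$ be the counterclockwise angle from $-\bE\bc$ to $\bd(\theta)$. Thus $\psi=0$ means that $\bc$ moves clockwise along a circle about the origin, and $\bc^\top\bd=\|\bc\|\sin\psi$. On $\{F\ge-\eta\}$, let $\alpha(\bc)$ be the counterclockwise angle from $-\bE\bc$ to $\bE\nabla F$. By property~2), $\alpha$ is smooth with values in $(0,2\pi)$. Extend it smoothly to $\R^2\setminus\{\boldsymbol 0\}$, with values in $(0,2\pi)$, so that
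\begin{equation}\label{eq:alpha}
\alpha=\pi\quad\text{outside the annulus } r_0<\|\bc\|<r_1 .
\end{equation}
The heading error is $\theta_e=\psi-\alpha$.

Take $\delta>0$ with $2\delta<\alpha<2\pi-2\delta$ everywhere, and define
\begin{align*}
\mathcal B&=\{F(\bc)\ge-\eta,\ |\theta_e|\le\delta\},&
\mathcal N&=\{F(\bc)\ge-\eta/2,\ |\theta_e|\le\delta/2\},\\
\mathcal J&=\{r_0\le\|\bc\|\le r_1,\ \delta\le\psi\le2\pi-\delta\},&
\mathcal Z_0&=\{\bc=\boldsymbol 0\}\cup\{\psi=0\}.
\end{align*}
On $\mathcal B$, put $e=F(\bc)$ and $z=\nabla F^\top\bd=-\|\nabla F\|\sin\theta_e$, and define the tracking curvature $\kappa_{\mathcal B}$ by
\begin{equation}\label{eq:track}
\kappa_{\mathcal B}=\frac{K_{\mathcal B}}{1-K_{\mathcal B}},\qquad
K_{\mathcal B}=\frac{\bd^\top\nabla^2F\,\bd+\varepsilon^2e/S^2+2\varepsilon z/S}{\|\nabla F\|\cos\theta_e}.
\end{equation}
Fix a constant $\kappa_{\mathcal J}\in(-1,0)$. Let $\kappa_o:\mathcal C\to[\kappa_{\mathcal J},1/2]$ be smooth, equal to $\kappa_{\mathcal J}$ on $\mathcal J$, and equal to $1/2$ on $\mathcal Z_0\cup\{\|\bc\|\ge r_1+1\}$. Let $w:\mathcal C\to[0,1]$ be smooth, equal to $1$ on $\mathcal N$, and supported in the interior of $\mathcal B$. The steering law is
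\begin{equation}\label{eq:law1}
\kappa_c=w\,\kappa_{\mathcal B}+(1-w)\,\kappa_o .
\end{equation}

\begin{theorem}\label{thm:outer}
Let $\Gamma$ be a feasible path satisfying (A1) or (A2). If first $\delta$, and then $\varepsilon$ and $1+\kappa_{\mathcal J}$, are chosen small enough, then \eqref{eq:law1} solves Problem~\ref{pro:steer}.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:thm1}.\end{IEEEproof}

The law does not rely on capturing the robot from inside, which is why narrow necks do no harm. A robot that misses the path is sent outward until its heading agrees with the outer field. From then on it is held in a thin forward-invariant set, which carries it inward to $\Lambda$.

\subsection{Steering With the Inner Field}
Assume (A3), take $b$, $R$ and $\bchi$ from Proposition~\ref{prop:inner}, and let $\bc=\bxi+b\,\bn(\theta)$. Near $\bc=\boldsymbol 0$ we have $\bchi=\bE\bc$ and $\mu:=\|\nabla R\|=1$, so both extend smoothly to the plane. With $\bJ$ the Jacobian of $\bchi$, define the smooth functions
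\[
y=\bchi^\top\bd,\qquad z=-\bchi^\top\bn,\qquad e=1-y,\qquad H=\bn^\top\bJ\bd,\qquad g=\tfrac12R^2=\tfrac12(y^2+z^2).
\]
Then $\Lambda=\{e=z=0\}$. Unlike a heading error, these functions remain defined at the singular point of $\bchi$.

Since $\nabla g=\bJ^\top\bchi=-\mu\bE\bchi$, taking the component along $\bd$ gives $y\,\bd^\top\bJ\bd=z(H-\mu)$. Hence there is a smooth function $L$ on $\mathcal C$ with
\begin{equation}\label{eq:L}
\bd^\top\bJ\bd=-zL,\qquad yL=\mu-H .
\end{equation}
It is given by the first equation where $z\ne0$, by the second where $y\ne0$, and by $L=0$ near $\bc=\boldsymbol 0$. By \eqref{eq:center}, motion with curvature $\kappa$ satisfies
\begin{equation}\label{eq:reduced}
e'=az,\qquad z'=(y+bH)\kappa-H,\qquad g'=\mu z(b\kappa-1),\qquad\text{where } a=\kappa+(1-b\kappa)L .
\end{equation}
Therefore
\begin{equation}\label{eq:AB}
z'+\varepsilon^2a\frac e{S^2}=B\kappa-A,\qquad
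A=H-\frac{\varepsilon^2eL}{S^2},\qquad B=y+bH+\frac{\varepsilon^2e(1-bL)}{S^2}.
\end{equation}

Choose $0<\eta<\min\{1,b-1\}$ such that $R=\|\bc\|$ on $\{R\le2\eta\}$, and put $S_1=(1+\eta)^{1/3}$. Let $f_1,f_2$ be smooth nondecreasing functions on $[0,\infty)$ such that
\begin{itemize}
\item $f_1(S)=S$ on $[0,1]$, $f_1'>0$ on $[0,S_1)$, and $f_1'=0$ on $[S_1,\infty)$;
\item $f_2=0$ on $[0,1/2]$, and $f_2=1$ on $[1,\infty)$.
\end{itemize}
Off $\Lambda$, define the weights
\[
w_1=\frac{f_1'(S)+f_2'(S)g/4}{D\varepsilon^2S^3},\qquad w_2=\frac{\mu f_2(S)}4 .
\]
The steering law is
\begin{equation}\label{eq:law2}
\kappa_c=\tanh\Big(\operatorname{artanh}\kappa_0-\frac zS\Big),\qquad
\kappa_0=\frac{w_1A+w_2}{w_1B+w_2b},
\end{equation}
with $\kappa_0=A/B$ on $\Lambda$. The curvature $\kappa_0$ conserves a Lyapunov function, and the term $z/S$ adds damping in the manner of Jurdjevic and Quinn \cite{jq}. Far from the path this Lyapunov function depends only on the turning center, as in \cite{sepulchre,maillot}.

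\begin{theorem}\label{thm:inner}
Let $\Gamma$ be a feasible path satisfying (A3). If $\varepsilon$ is small enough, then \eqref{eq:law2} solves Problem~\ref{pro:steer}.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:thm2}.\end{IEEEproof}

\subsection{Convergence to the Target Configuration}
For a target $\bq_d=(\bxi_d,\theta_d)\in\Lambda$, put $v_*=\min\{v_+,\bar\omega\}$ and
\begin{equation}\label{eq:speed}
\begin{gathered}
v=v_-+(v_*-v_-)\frac{\Xi}{1+\Xi},\qquad\omega=v\kappa_c,\\
\Xi=\|\bxi-\bxi_d\|^2+1-\cos(\theta-\theta_d)+\sqrt{\max\{0,(\bxi_d-\bxi)^\top\bd(\theta_d)\}} .
\end{gathered}
\end{equation}
Scaling the speed by a configuration error follows \cite{xiao}. Here the non-Lipschitz term acts only behind the target, which ensures that a stopped robot cannot depart again.

\begin{theorem}\label{thm:speed}
Let $\kappa_c$ solve Problem~\ref{pro:steer}, and let $\bq_d\in\Lambda$. The input \eqref{eq:speed} is continuous, lies in $\mathcal U$, and satisfies $|\omega|<\bar\omega$, as well as $v<v_+$ if $v_-<v_+$. Every solution of \eqref{eq:model} reaches $\bq_d$ in finite time with speed $v_-$. If $v_-=0$, it stays there. If $v_->0$, it returns periodically.
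\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:thm3}.\end{IEEEproof}

\section{A Geometric Obstruction and Comparison of Results}\label{sec:5}
In view of Theorems~\ref{thm:outer} and \ref{thm:inner}, one might expect Problem~\ref{pro:steer} to be solvable for every feasible Jordan path. This fails even if saturation is allowed and only asymptotic convergence is required.

\begin{theorem}\label{thm:obstruction}
For every $b\in[0,\rho)$ there is a feasible path $\Gamma$ such that $\Gamma_b$ is a Jordan curve and, for every continuous steering law $\kappa_c:\mathcal C\to[-\bar\kappa,\bar\kappa]$, some solution of \eqref{eq:closed} does not converge to $\Lambda$. If $\Lambda$ is itself a trajectory of \eqref{eq:closed}, this solution can be chosen periodic.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:thm4}.\end{IEEEproof}

\begin{figure}[!t]
\centering
\begin{tikzpicture}[scale=1.25,thick]
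\draw[rounded corners=9pt] (3.2,0.45)--(1.9,0.45)--(1.9,1.7)--(-1.9,1.7)--(-1.9,-1.7)--(1.9,-1.7)--(1.9,-0.45)--(3.2,-0.45);
\draw[rounded corners=9pt] (3.2,0.3)--(1.7,0.3)--(1.7,1.5)--(-1.7,1.5)--(-1.7,-1.5)--(1.7,-1.5)--(1.7,-0.3)--(3.2,-0.3);
\draw[rounded corners=9pt] (-0.2,0.3)--(1.5,0.3)--(1.5,1.3)--(-1.5,1.3)--(-1.5,-1.3)--(1.5,-1.3)--(1.5,-0.3)--(-0.2,-0.3);
\draw (-0.2,0.15)--(3.2,0.15);
\draw (-0.2,-0.15)--(3.2,-0.15);
\draw (-0.2,0.3) arc (90:270:0.075);
\draw (-0.2,-0.15) arc (90:270:0.075);
\draw (3.2,0.3) arc (-90:90:0.075);
\draw (3.2,-0.3) arc (-90:90:0.075);
\draw (3.2,-0.45) arc (-90:90:0.3);
\draw[->] (0.1,1.7)--(0,1.7);
\draw[->] (0,1.5)--(0.1,1.5);
\draw[->] (0.1,1.3)--(0,1.3);
\draw[dashed,red] (1.95,-0.55) to[bend right=35] (1.95,0.55);
\draw[dashed,blue] (1.45,-0.4) to[bend left=35] (1.45,0.4);
\end{tikzpicture}
\caption{Schematic of the curve $\Gamma_b$ in Theorem~\ref{thm:obstruction}, not to scale. The three rings are arcs of large concentric circles. The dashed arcs are turns of extreme curvature, which close the outer and inner rings into barriers.}
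\label{fig:trap}
\end{figure}

Fig.~\ref{fig:trap} shows the mechanism. Two arcs of the path, each closed by a sharpest possible turn, bound a thin annulus. The curvature bound prevents trajectories from folding inside it, and the method of lower and upper solutions \cite{decoster} then forces a periodic orbit.

\begin{remark}
By Theorems~\ref{thm:inner} and \ref{thm:obstruction}, for $b\in[0,\rho]$ the hypothesis that $\Gamma_b$ is a Jordan curve guarantees a solution of Problem~\ref{pro:steer} if and only if $b=\rho$. Also, a sufficiently enlarged copy of any smooth Jordan curve is feasible and satisfies (A3). The obstruction for $b=0$ therefore depends on the size of the path relative to $\rho$. \hfill$\blacktriangleleft$
\end{remark}

Theorems~\ref{thm:outer}--\ref{thm:speed} strengthen \cite[Thms.~3 and 4]{xiao} in three ways. The exceptional set of initial configurations is empty. The bound $r\ge(3+2\gamma)\rho$ becomes $r>\rho$, which is necessary for following a circle without saturation. The circle may be replaced by any feasible path satisfying (A1), (A2) or (A3). On the other hand, our laws use derivatives of the guiding field, and some constants are chosen by compactness. We make no claim that the resulting trajectories are short.

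\section{Conclusion and Future Work}\label{sec:6}
Guiding the turning center yields continuous, static, saturation-free feedback with global finite-time convergence for three classes of feasible closed paths, two of which allow arbitrarily narrow necks. A trapped periodic orbit shows that the result cannot hold for all feasible Jordan paths.

Three questions remain open. 1) Is it enough that the outer offset be a Jordan curve, without the further requirements in (A1) or (A2)? 2) Can the stabilizable paths be characterized by the absence of suitable barriers? 3) How does the best possible settling length depend on the shape of the path?

\appendices
\section{Proofs for Section~\ref{sec:3}}
\subsection{A Weighted Level Function}
Let $K_0>0$. Call a function $f$ \emph{$K_0$-convex} at a point if
\[
\btau^\top\nabla^2f\,\btau+K_0\|\nabla f\|>0\quad\text{for every unit vector $\btau$ with }\btau^\top\nabla f=0 .
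\]
At a regular point, this says that the level curve oriented by $\bE\nabla f$ has curvature greater than $-K_0$. At a critical point, it says that $\nabla^2f$ is positive definite. The exponential weight in the next lemma is borrowed from complex analysis \cite{df}.

\begin{lemma}\label{lem:weight}
Let $\phi$ and $h$ be smooth near a compact set $X\subset\R^2$, with $\phi\le0$ on $X$, and let $h$ be $K_0$-convex on $X$. Suppose that at each point of $X\cap\{\phi=0\}$, the function $\phi$ is $K_0$-convex, $\nabla\phi\neq\boldsymbol 0$, and $\nabla h$ is not a negative multiple of $\nabla\phi$. Then $\phi\exp(-\lambda h)$ is $K_0$-convex on $X$ for all large $\lambda$.
\end{lemma}
\begin{IEEEproof}
Put $t=-\lambda\phi\ge0$. The gradient of $\phi\exp(-\lambda h)$ is $\exp(-\lambda h)(\nabla\phi+t\nabla h)$. If $\btau$ is orthogonal to it, then $\btau^\top\nabla\phi=-t\,\btau^\top\nabla h$, and the required inequality becomes
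\begin{equation}\label{eq:weight}
\btau^\top\nabla^2\phi\,\btau+\lambda t(\btau^\top\nabla h)^2+t\,\btau^\top\nabla^2h\,\btau+K_0\|\nabla\phi+t\nabla h\|>0 .
\end{equation}
Suppose that it fails along a sequence with $\lambda\to\infty$. Pass to a subsequence on which the point, $\btau$ and $t\in[0,\infty]$ converge.

If $t\to\infty$, drop the second term and divide by $t$. In the limit $\btau\perp\nabla h$, and the $K_0$-convexity of $h$ is contradicted.

If $t\to t_*<\infty$, the limit point lies in $\{\phi=0\}$. The second term in \eqref{eq:weight} stays bounded, so $t_*(\btau^\top\nabla h)^2=0$ in the limit, and hence $\btau\perp\nabla\phi$. If $t_*=0$, the $K_0$-convexity of $\phi$ is contradicted. If $t_*>0$, then also $\btau\perp\nabla h$, so $\nabla h$ is a nonnegative multiple of $\nabla\phi$. Thus $\|\nabla\phi+t_*\nabla h\|=\|\nabla\phi\|+t_*\|\nabla h\|$. Adding the inequality for $\phi$ to $t_*$ times that for $h$ gives a contradiction.
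\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:outer}}\label{app:outer}
\begin{IEEEproof}
The curve $\Gamma_{-1}$ has curvature less than $1/2$. Properties 2) and 3) are open conditions, so it suffices to verify them on its closed exterior. We then obtain $\Omega$ by adding a thin inner collar, and take $\eta$ small.

\textit{Case (A1):} Write $\Gamma_{-1}$ as $\|\bc\|=\exp u(\vartheta)$ in polar coordinates. Choose a smooth $\zeta:\R\to[0,1]$ with $\zeta=1$ on $(-\infty,0]$, $\zeta=0$ near $+\infty$, and $|\zeta'|\max|u|<1$. For $t_1>0$, the curves
\[
\|\bc\|=\exp\big(t+\zeta(t-t_1)u(\vartheta)\big),\qquad t\in\R,
\]
foliate $\R^2\setminus\{\boldsymbol 0\}$, and $t$ has positive radial derivative. For $0\le t\le t_1$ they are enlarged copies of $\Gamma_{-1}$, so their curvature is less than $1/2$. For $t\ge t_1$ their curvature is $O(\exp(-t_1))$, which is less than $1/2$ if $t_1$ is large. For large $t$ they are circles. Let $F$ be a smooth function of $t$ with positive derivative, equal to $0$ at $t=0$ and to $\exp(\exp t)$ for large $t$. Then 1)--3) hold with $\lambda=1$.

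\textit{Case (A2):} Let $\phi_0$ be smooth, negative inside $\Gamma_{-1}$ and positive outside, with $\nabla\phi_0\ne\boldsymbol 0$ on the curve and $\phi_0=1$ for $\|\bc\|\ge r_*$. Put $F=\phi_0\exp(\lambda\|\bc\|)$. The absence of clockwise tangencies means that $\nabla\phi_0$ is not a nonpositive multiple of $\bc$ on $\Gamma_{-1}$, and hence near it.

Apply Lemma~\ref{lem:weight} with $K_0=1/2$, $\phi=-\phi_0$ and $h=-\|\bc\|$, taking for $X$ the part of the closed exterior where $\|\bc\|\le r_*$. Here $h$ is $K_0$-convex because $\|\bc\|>2$. Thus $-F$ is $K_0$-convex on $X$ for large $\lambda$. Beyond $X$ the level curves are circles of radius greater than $2$. This gives 3) once 2) is known.

If 2) fails at $\bc$, then $\nabla\phi_0=-(\lambda\phi_0+m)\bc/\|\bc\|$ for some $m\ge0$. This forces $\phi_0\le\max\|\nabla\phi_0\|/\lambda$. For large $\lambda$ the point is therefore close to $\Gamma_{-1}$, where such a relation has been excluded.
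\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:inner}}\label{app:inner}
\begin{IEEEproof}
Embeddings of a circle form an open set. We can therefore choose $b>1$ such that $b\kappa_\Gamma<1$ and $\Gamma_b$ is a Jordan curve. Its curvature exceeds $-K_0$, where $K_0=1/(1+b)$. Let $X$ be its closed interior. Let $\phi$ be a smooth proper function, negative inside and positive outside, that equals the signed distance to $\Gamma_b$ near $\Gamma_b$.

\textit{1) A function $h$ with $\nabla^2h>0$ on $X$ and $\nabla h^\top\nabla\phi>0$ on $\Gamma_b$:} For small $\ell>0$, the set $X_\ell=\{\phi\le\ell^2\}$ is a closed Jordan domain with smooth boundary. With its intrinsic length metric it is a CAT(0) space \cite[Thm.~2.1]{bishop}. In such a space shortest paths exist, and the squared distance from a fixed point, minus $t^2$, is convex along every geodesic parametrized by arc length $t$ \cite[Ch.~II.1]{bh}. Let $\varrho$ be the intrinsic distance from a fixed interior point of $X$. Then $\varrho^2-\|\bc\|^2$ is convex on every segment in $X_\ell$. Moreover, $\varrho$ is locally $1$-Lipschitz in the interior, and is bounded independently of $\ell$.

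Let $\bc$ be a point with $|\phi(\bc)|<\ell^2$ at which $\varrho$ is differentiable. Let $\beta:[0,\ell]\to X_\ell$ be the last piece of the unit-speed shortest path to $\bc$. Replace $\beta(t)$ by $\beta(t)-x(t/\ell)\nabla\phi(\beta(t))$. For small $x>0$ the path stays in $X_\ell$ and ends at $\bc-x\nabla\phi(\bc)$. The derivative of its length at $x=0$ is
\[
\frac{\phi(\beta(0))-\phi(\bc)}{\ell}+O(\ell)\le2\ell+O(\ell).
\]
Hence $\nabla(\varrho^2)^\top\nabla\phi\ge-C\ell$ almost everywhere on $\{|\phi|<\ell^2\}$, with $C>0$ independent of $\ell$. Mollifying $\varrho^2$ at a small enough scale gives a function $h_0$, smooth near $X$, with $\nabla^2h_0\ge2\boldsymbol I$ on $X$ and $\nabla h_0^\top\nabla\phi\ge-2C\ell$ on $\Gamma_b$. Fix $m>0$ with $m\|\nabla^2\phi\|\le1$ on $X$, and then $\ell$ with $2C\ell<m$. The function $h=h_0+m\phi$ has both properties.

\textit{2) The level function on $X$:} By Lemma~\ref{lem:weight}, $G=\phi\exp(-\lambda h)$ is $K_0$-convex on $X$ for large $\lambda$. All its critical points in $X$ are nondegenerate minima, and $\nabla G$ points outward on $\Gamma_b$. By the Poincar\'e--Hopf theorem there is exactly one critical point, which we move to the origin.

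\textit{3) Rounding the minimum:} Take a small disc about the origin on which $\nabla^2G>0$. For small $m_0>0$, the function $G_0=G(\boldsymbol 0)+m_0(1+\|\bc\|^2)$ exceeds $G$ at the center and is less than $G$ near the boundary. On this disc replace $G$ by $\frac12(G+G_0+\varsigma(G-G_0))$, where $\varsigma$ is smooth and convex and equals the absolute value outside a sufficiently small interval. The new Hessian is a convex combination of $\nabla^2G$ and $\nabla^2G_0$ plus a positive semidefinite matrix, so it is positive definite. The new function equals $G_0$ near the origin and has no other critical point.

\textit{4) Extension to the plane:} By the smooth Schoenflies theorem, there is a smooth proper function $G_1$ on the closed exterior of $\Gamma_b$ that vanishes on $\Gamma_b$, is positive elsewhere, and has no critical points. In a thin outer collar, both $G$ and $G_1$ have positive derivative along the outward normals. After multiplying $G_1$ by a constant, $G_1\ge G$ there. Pass from $G$ to $G_1$ by a cutoff that vanishes near $\Gamma_b$ and is nondecreasing along the normals. The normal derivative stays positive.

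We now have a proper function $G$ on $\R^2$ with one critical point and zero set $\Gamma_b$, which is $K_0$-convex on $\{G\le t_1\}$ for some $t_1>0$. Let $R$ be the composition of $\sqrt{G-G(\boldsymbol 0)}$ with a diffeomorphism of $[0,\infty)$ that is linear near $0$. We can choose it so that $R=\|\bc\|$ near the origin, $R=1$ on $\Gamma_b$, and $R=3$ on $\{G=t_1\}$.
\end{IEEEproof}

\section{Proofs for Section~\ref{sec:4}}
\subsection{Proof of Lemma~\ref{lem:ft}}\label{app:ft}
\begin{IEEEproof}
While $S>0$, equation \eqref{eq:Sprime} gives $S'=-k\hat z^2/D\le0$. In particular, a solution cannot leave the origin. Using $\hat e^2+\hat z^2=1$, we compute
\[
(S\hat e\hat z)'=-\varepsilon a+2\varepsilon a\hat z^2-k\hat e\hat z+\frac{4k\hat e\hat z^3}{D}\le-\varepsilon m_1+C_1|\hat z|,\qquad C_1=(2\varepsilon+3)m_2 .
\]
For $0<m\le1$, the function $Y=S(1+m\hat e\hat z)$ lies between $S/2$ and $3S/2$, and
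\[
Y'\le-\frac{m_1}3\hat z^2+mC_1|\hat z|-m\varepsilon m_1\le\frac{3m^2C_1^2}{4m_1}-m\varepsilon m_1 .
\]
For small $m$ the right-hand side is a negative constant, which proves the claim.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:outer}}\label{app:thm1}
\begin{IEEEproof}
Let $\sigma$ be the arc length traveled by $\bc$, so that $\sigma'=1+\kappa$, and let $K=\kappa/(1+\kappa)$. On $\mathcal B$,
\begin{equation}\label{eq:ez}
\frac{de}{d\sigma}=z,\qquad\frac{dz}{d\sigma}=\bd^\top\nabla^2F\,\bd-K\|\nabla F\|\cos\theta_e .
\end{equation}

\textit{1) Choice of constants:} On $\{F\ge-\eta\}$ we have $1+|F|+\|\nabla^2F\|\le C\|\nabla F\|$ for some $C$, and the supremum of the curvature of the level curves is less than $1/2$. Both facts follow from compactness and the form of $F$ at infinity. Hence we can choose $\delta$ so small that
\begin{equation}\label{eq:delta}
\sup_{\mathcal B}\frac{\bd^\top\nabla^2F\,\bd}{\|\nabla F\|\cos\theta_e}<\frac12,\qquad 3\lambda\sin^2\delta<\cos\delta .
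\end{equation}
By \eqref{eq:S}, $S\le2(|e|^{1/3}+|z/\varepsilon|^{1/2})$. Thus, for $\varepsilon\le1$,
\[
\big|\varepsilon^2e/S^2+2\varepsilon z/S\big|\le3\varepsilon^2S\le6\varepsilon\big(|e|^{1/3}+|z|^{1/2}\big)=O(\varepsilon)\|\nabla F\|
\]
uniformly on $\mathcal B$. For small $\varepsilon$ we obtain $K_{\mathcal B}<1/2$, that is, $|\kappa_{\mathcal B}|<1$. Consequently $|\kappa_c|<1$, and $\kappa_c$ is continuous and is smooth off $\Lambda=\{\bq\in\mathcal B:e=z=0\}$. Since $|e|^{2/3}=O(\|\nabla F\|)$, we may also assume that the closed set
\[
\mathcal P=\{\bq\in\mathcal B:\ e\ge0,\ -\varepsilon e^{2/3}\le z\le0\}
\]
lies in the interior of $\mathcal N$. So does $\mathcal P_0=\{\bq\in\mathcal B:S\le S_0\}$ for a small $S_0>0$.

On the compact set $\mathcal J$, both $\psi'$ and $\theta_e'$ have the form $\kappa+O(1+\kappa)$. Choose $\kappa_{\mathcal J}$ so close to $-1$ that
\begin{equation}\label{eq:spin}
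\psi'\le-\tfrac12\quad\text{and}\quad\theta_e'\le-\tfrac12\qquad\text{on $\mathcal J$ when }\kappa=\kappa_{\mathcal J}.
\end{equation}

\textit{2) Capture:} When $\kappa=\kappa_{\mathcal B}$, and in particular on $\mathcal N$, system \eqref{eq:ez} is \eqref{eq:error} in the variable $\sigma$ with $a=1$ and $k=2\varepsilon$:
\begin{equation}\label{eq:nominal}
\frac{dz}{d\sigma}=-\varepsilon^2S(\hat e+2\hat z).
\end{equation}
Since $S$ is nonincreasing, $\mathcal P_0$ is forward invariant and $\Lambda$ is Lyapunov stable. The set $\mathcal P$ is also forward invariant. Indeed, for $e>0$ and $z=0$ we have $dz/d\sigma<0$. For $e>0$ and $z=-\varepsilon e^{2/3}$, put $t=\hat e^{1/3}$. Then $\hat z=-t^2$ and $t^6+t^4=1$, so $1/2<t<1$ and
\[
\frac{d}{d\sigma}\big(z+\varepsilon e^{2/3}\big)=\varepsilon^2St\Big(\frac13-(1-t)^2\Big)>0 .
\]
A solution in $\mathcal P\cup\mathcal P_0$ stays in a compact set, on which $\sigma'$ has a positive lower bound. By Lemma~\ref{lem:ft}, it reaches $\Lambda$ after a finite arc length. It remains to rule out a solution that never meets $\mathcal P\cup\mathcal P_0$. Suppose that there is one.

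\textit{3) A one-way surface:} The surface $\mathcal Z=\mathcal Z_0\cup\{\theta_e=0\}$ separates $\mathcal C$ into the open sets $\mathcal O=\{0<\psi<\alpha\}$ and $\mathcal I=\{\alpha<\psi<2\pi\}$. Put $p=\bc^\top\bd$. Near $\mathcal Z_0$, and wherever $\alpha=\pi$, these sets are $\{p>0\}$ and $\{p<0\}$. We claim that the closed loop crosses $\mathcal Z\setminus\mathcal P$ transversally from $\mathcal I$ to $\mathcal O$.
\begin{itemize}
\item On $\mathcal Z_0$ we have $\kappa_c=1/2$, so $p'=1+\kappa_c(1+\|\bc\|)>0$.
\item Where $\theta_e=0$ and $\|\bc\|<r_0$, we have $p'=1+\kappa_c(1-\|\bc\|)>0$.
\item The remaining points of $\mathcal Z\setminus\mathcal P$ lie in $\mathcal J$, with $\bc$ inside $\Gamma_{-1}$. There $\kappa_o$ gives $\theta_e'<0$ by \eqref{eq:spin}. Where $w>0$, so does $\kappa_{\mathcal B}$, because $e<0$ and \eqref{eq:nominal} gives $dz/d\sigma>0$. Since $\theta_e'$ is affine in $\kappa$, the same holds for $\kappa_c$.
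\end{itemize}
Hence our solution meets $\mathcal Z$ at most once. After discarding an initial interval, it stays in $\mathcal O$ or stays in $\mathcal I$. Together with step~2), we have also shown that the closed loop is transversal to $\mathcal Z$ at every point outside $\Lambda$.

\textit{4) The solution cannot be bounded:} By \eqref{eq:alpha}, $\|\bc\|'$ has a fixed nonzero sign whenever $\bc$ is outside the open annulus. So the solution eventually stays outside the annulus or stays inside it.

Suppose that it stays inside. On the surfaces $\psi=\delta$, $\psi=2\pi-\delta$ and $\theta_e=\pm\delta$ we have $\kappa_c=\kappa_{\mathcal J}$. By \eqref{eq:spin}, each is crossed at most once. If eventually $|\theta_e|<\delta$, then $z$ has a fixed nonzero sign on $\mathcal B$, so the level $F=-\eta$ is also crossed at most once. The solution cannot remain in $\mathcal J\cap\{w=0\}$, where $\theta_e'\le-1/2$. Thus one of the following eventually holds:
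\begin{itemize}
\item[(i)] $\bc$ stays outside the open annulus, and $\|\bc\|$ is monotone;
\item[(ii)] $\bc$ stays in the annulus, $\psi$ stays within $\delta$ of $0$ or of $2\pi$, and $\|\bc\|$ is monotone;
\item[(iii)] $\bc$ stays in the annulus, $\bq$ stays in $\mathcal B$, and $e$ is monotone.
\end{itemize}
If the solution is bounded, its limit set is nonempty, compact, invariant and disjoint from $\Lambda$. The monotone quantity is constant on this set. Hence $p=0$ there in cases (i) and (ii), and $z=0$ in case (iii). In each case the limit set lies in $\mathcal Z$, which contradicts transversality.

\textit{5) The solution cannot be unbounded:} Otherwise case (i) holds, the solution stays in $\mathcal O$, and $\|\bc\|\to\infty$. For large $\|\bc\|$ and $\theta_e\le-\delta$, we have $\kappa_c=1/2$ and
\[
\theta_e'=\kappa_c-(1+\kappa_c)\frac{\cos\theta_e}{\|\bc\|}\ge\frac14 .
\]
So eventually $-\delta<\theta_e<0$, where $z>0$ and $K$ lies between $K_{\mathcal B}$ and $1/3$. For $K=K_{\mathcal B}$, equation \eqref{eq:nominal} gives $dz/d\sigma\le-\varepsilon^2$ once $e\ge1$. For $K=1/3$,
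\[
\frac{dz}{d\sigma}=\lambda F\Big(\lambda\sin^2\theta_e+\frac{\cos^2\theta_e}{\|\bc\|}-\frac{\cos\theta_e}3\Big)\le-\varepsilon^2
\]
for large $\|\bc\|$, by \eqref{eq:delta}. Since $\sigma\to\infty$, the error $z$ becomes negative. This contradiction completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:inner}}\label{app:thm2}
\begin{IEEEproof}
\textit{1) The law is well defined:} We first show that
\begin{equation}\label{eq:core}
|H|<y+bH\qquad\text{on the compact set }\mathcal A=\{z=0,\ -\eta\le y\le2+\eta\}.
\end{equation}
If $y>0$, the heading agrees with $\bchi$, so $H=yK$, where $K$ is the curvature of the integral curve of $\bchi$. The inequality $|K|<1+bK$ follows from $K>-1/(1+b)$ and $b>1$. If $-\eta\le y\le0$, then $H=1<y+b$.

On $\{S\le S_1\}$ we have $-\eta\le y\le2+\eta$, $|z|\le\varepsilon S_1^2$ and $|e|/S^2\le S_1$. Since the map $(y,z)$ is proper, this set shrinks to $\mathcal A$ as $\varepsilon\to0$. By \eqref{eq:AB} and \eqref{eq:core}, $|A|<B$ on it for small $\varepsilon$. The weights are nonnegative and never both zero, and $w_1=0$ for $S\ge S_1$. Hence $w_1B+w_2b>0$ and $|\kappa_0|<1$. For $S\le1/2$ we have $\kappa_0=A/B$. Thus $\kappa_c$ is continuous, is smooth off $\Lambda$, and satisfies $|\kappa_c|<1$.

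\textit{2) Stability:} The function $V=f_1(S)+f_2(S)g/4$ is continuous, nonnegative and proper, and vanishes exactly on $\Lambda$. By \eqref{eq:Sprime}, \eqref{eq:reduced} and \eqref{eq:AB}, off $\Lambda$ we have
\begin{equation}\label{eq:V}
V'=z\big[w_1(B\kappa_c-A)+w_2(b\kappa_c-1)\big]=(w_1B+w_2b)\,z\,(\kappa_c-\kappa_0)\le0,
\end{equation}
with equality only if $z=0$. So solutions are bounded and $\Lambda$ is Lyapunov stable.

\textit{3) Global attraction:} We claim that $z'\ne0$ on $\{z=0\}\setminus\Lambda$, where $\kappa_c=\kappa_0$. If $S\ge S_1$, then $\kappa_c=1/b$ and $z'=y/b$. This is nonzero, because $y=z=0$ implies $S=1$.

Now let $0<S<S_1$, so that $\bq\in\mathcal A$, and suppose that $z'=0$. By \eqref{eq:L} and \eqref{eq:reduced},
\begin{equation}\label{eq:a}
\kappa_c=\frac H{y+bH},\qquad1-b\kappa_c=\frac y{y+bH},\qquad a=\frac\mu{y+bH}.
\end{equation}
The bracket in \eqref{eq:V} vanishes, so $w_1\varepsilon^2\mu e/S^2=w_2y$. Since $D=3$ and $|e|=S^3$, this reads
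\[
\frac{f_1'+f_2'g/4}{3S^2}\,\operatorname{sgn}(1-y)=\frac{f_2\,y}4 .
\]
For $y>1$, the left side is negative and the right side is nonnegative. For $y\le0$, the left side is positive and the right side is nonpositive. For $0<y<1$ we have $S<1$, so the left side exceeds $1/3$ and the right side is below $1/4$. This proves the claim.

If $V$ had a positive limit along a solution, the limit set would be a nonempty invariant subset of $\{z=0\}\setminus\Lambda$. The claim excludes this, so every solution converges to $\Lambda$.

\textit{4) Finite-time convergence:} Near $\Lambda$, the mean value theorem gives $B\kappa_c-A=B(\kappa_c-\kappa_0)=-kz/S$, where $k$ is continuous and lies between positive constants. The coefficient $a$ is continuous, and it is positive on $\Lambda$ because \eqref{eq:a} holds there. By \eqref{eq:reduced} and \eqref{eq:AB}, every solution eventually satisfies the hypotheses of Lemma~\ref{lem:ft}. It therefore reaches $\Lambda$ after a finite arc length.
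\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:speed}}\label{app:thm3}
\begin{IEEEproof}
The input bounds follow from $v_-\le v_*$, $\Xi/(1+\Xi)<1$ and $|\kappa_c|<1$. A solution of \eqref{eq:model} has the form $\bq(s(t))$, where $\bq(s)$ solves \eqref{eq:closed} and $\dot s=v$. The solution $\bq(s)$ reaches $\Lambda$ and runs around it, so it first visits $\bq_d$ at a finite arc length $s_d$. There $\Xi=0$ and $v=v_-$. If $v_->0$, all claims follow.

Let $v_-=0$. The speed is positive for $s<s_d$, and
\[
(\bxi_d-\bxi(s))^\top\bd(\theta_d)=(s_d-s)(1+o(1))\qquad\text{as }s\to s_d .
\]
Just before $s_d$, therefore, $v\ge m\sqrt{s_d-s}$ for some $m>0$. Hence the arrival time $\int_0^{s_d}ds/v$ is finite. Just after $s_d$, the square root in $\Xi$ vanishes and $v=O((s-s_d)^2)$. By Gr\"onwall's inequality, $s$ cannot leave $s_d$.
\end{IEEEproof}

\section{Proofs for Section~\ref{sec:5}}
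Fix $b\in[0,1)$, and put $\rho_L=1-b$ and $\rho_R=1+b$. Then $0<\rho_L\le\rho_R<2$ and $\rho_L+\rho_R=2$. We work with $\bc=\bxi+b\,\bn(\theta)$. By \eqref{eq:center}, a continuous steering law corresponds to a continuous function $K(\bc,\theta)\in[-1/\rho_R,1/\rho_L]$. Solutions of \eqref{eq:closed} correspond to curves whose curvature at position $\bc$ and tangent angle $\theta$ is $K(\bc,\theta)$. We call these curves trajectories.

\subsection{A Trapped Periodic Orbit}
The truncation argument below is standard \cite{decoster}. The slope estimate, which replaces the usual Nagumo condition, uses the curvature bound.

\begin{lemma}\label{lem:trap}
Let $u_-\le u_+$ be $2\pi$-periodic, $C^1$ and piecewise $C^2$ functions with values in $[a_0,a_1]$, where $a_0>0$ and $a_1^2-a_0^2<4a_0$. Orient their polar graphs counterclockwise. Suppose that the curvature of the graph of $u_+$ is at least $K$ along that graph, and that the curvature of the graph of $u_-$ is at most $K$ along that graph. Then some closed trajectory is a polar graph between them.
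\end{lemma}
\begin{IEEEproof}
A polar graph $u(\vartheta)$ is a trajectory if and only if
\[
u''=f(\vartheta,u,u'):=\frac{u^2+2u'^2-K(u^2+u'^2)^{3/2}}{u}.
\]
The hypotheses say that $u_+''\le f(\vartheta,u_+,u_+')$ and $u_-''\ge f(\vartheta,u_-,u_-')$, with one-sided derivatives at the junctions. Choose $M>\max|u_\pm'|$ such that $a_1^2-a_0^2+4a_1^2/M<4a_0$. Let $Tu$ be $u$ truncated to $[u_-,u_+]$, and let $Pu'$ be $u'$ truncated to $[-M,M]$. Consider
\begin{equation}\label{eq:trunc}
u''-u=f(\vartheta,Tu,Pu')-Tu .
\end{equation}
The right-hand side is continuous and bounded. On periodic functions, the operator $u\mapsto u''-u$ has an inverse that is compact from $C^0$ to $C^1$. By Schauder's fixed point theorem, \eqref{eq:trunc} has a periodic solution $u$.

At a positive maximum of $u-u_+$ we would have $u'=u_+'$, and the one-sided second derivatives of $u-u_+$ would be at least $u-u_+>0$. This is impossible, so $u\le u_+$. In the same way, $u\ge u_-$. It remains to show that $|u'|<M$.

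Where $|u'|\le M$, the graph is a trajectory. Put $j=-\bc^\top\bn=u^2/\sqrt{u^2+u'^2}$ and
\[
Q_R=\|\bc-\rho_R\bn\|^2-\rho_R^2=u^2+2\rho_Rj,\qquad
Q_L=\|\bc+\rho_L\bn\|^2-\rho_L^2=u^2-2\rho_Lj .
\]
Along a trajectory, their derivatives with respect to its arc length are $2(1+\rho_RK)\bc^\top\bd$ and $2(1-\rho_LK)\bc^\top\bd$. Both are therefore nondecreasing functions of $u$ on any arc where $u$ is strictly monotone.

Suppose that $|u'|\ge M$ somewhere, and take the maximal interval around that point on which $u'\ne0$. At its endpoints $j=u$. Starting from the endpoint with the smaller value of $u$, move to the first point where $|u'|=M$, and let $u_1$ be the value of $u$ there. Define $u_2\ge u_1$ in the same way from the other endpoint. At these two points $j\le a_1^2/M$. Monotonicity of $Q_R$ on the first arc and of $Q_L$ on the second gives
\[
a_0^2+2\rho_Ra_0\le u_1^2+\frac{2\rho_Ra_1^2}M,\qquad
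u_2^2-\frac{2\rho_La_1^2}M\le a_1^2-2\rho_La_0 .
\]
Together they yield $4a_0\le a_1^2-a_0^2+4a_1^2/M$, contrary to the choice of $M$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:obstruction}}\label{app:thm4}
\begin{IEEEproof}
\textit{1) The curve:} Use Cartesian coordinates $(x,y)$ for $\bc$. Let $\delta>0$ be small and put $r=1/\delta$. We build three rings, each symmetric about the $x$-axis (see Fig.~\ref{fig:trap}). A ring is an arc of a circle about the origin, with a gap around the positive $x$-axis. Each end is continued by a small tangent circular arc, called a lip, until it is horizontal.
\begin{itemize}
\item Ring 1 has radius $r$. Its lips have radius $\rho_L+\delta$, bend inward, and end at $y=\pm2\delta$.
\item Ring 2 has radius $r+\delta$. Its lips have radius $\rho_R+2\delta$, bend outward, and end at $y=\pm2\delta$.
\item Ring 3 has radius $r+2\delta$. Its lips have radius $\rho_R+\delta$, bend outward, and end at $y=\pm3\delta$.
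\end{itemize}
The lips of rings 2 and 3 are concentric, so the three rings are disjoint.

Choose a smooth $\zeta:\R\to[\delta,5]$ with $|\zeta''|\le1/10$, such that $\zeta=\delta$ for $|x-r|\le3$ and $\zeta=5$ for $|x-r|\ge\ell_0$. The constant $\ell_0$ can be taken independent of $\delta$. Call the graph $y=i\zeta(x)$ strand $i$. Continue ring 3 along strands $\pm3$, and ring 2 along strands $\pm2$, up to $x=r+\ell_0$. Continue ring 1 along strands $\pm2$ down to $x=r-\ell_0$. Add strands $\pm1$ over the whole interval $|x-r|\le\ell_0$. Finally, use semicircles to join the pairs of strands $(2,1)$ and $(-1,-2)$ at the left end, and the pairs $(3,2)$, $(1,-3)$ and $(-1,-2)$ at the right end.

For small $\delta$, the parts near the left end lie inside ring 1, and the pieces meet only at their endpoints. They form one Jordan curve, traversed in the order
\[
3,\ \text{ring 3},\ -3,\ 1,\ 2,\ \text{ring 1},\ -2,\ -1,\ -2,\ \text{ring 2},\ 2,
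\]
where the integers denote strands. This orientation is counterclockwise, and rings 1 and 3 are traversed counterclockwise. The lips of rings 1 and 2 are left turns of radius greater than $\rho_L$; for ring 2 this uses $\rho_R\ge\rho_L$. The lips of ring 3 are right turns of radius greater than $\rho_R$. All other pieces have curvature at most $2/5$ in absolute value. The curvature therefore lies in $(-1/\rho_R,1/\rho_L)$.

\textit{2) The barriers:} Close ring 3 by the short left-turning arc of radius $\rho_L$ that is tangent to both its lips, and discard the ends of the lips. Close ring 1 in the same way by the short right-turning arc of radius $\rho_R$. As $\delta\to0$, the half-angles $\varphi_+$ and $\varphi_-$ of these arcs satisfy
\[
\sin\varphi_+=\frac{\rho_R+4\delta}{2+\delta}\to\frac{\rho_R}2<1,\qquad
\sin\varphi_-=\frac{\rho_L+3\delta}{2+\delta}\to\frac{\rho_L}2<1 .
\]
For small $\delta$, the two closed curves are thus nowhere radial. They are polar graphs $u_+\ge r+2\delta$ and $u_-\le r$. Near the gap the large circles tend to a straight line, from which the graphs deviate in the limit by $2(1-\cos\varphi_\pm)$. With $a_1=\max u_+$ and $a_0=\min u_-$, we obtain
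\[
a_1-a_0\to4-\sqrt{4-\rho_R^2}-\sqrt{4-\rho_L^2}<4-\rho_L-\rho_R=2 .
\]
Since $a_0\to\infty$, it follows that $a_1^2-a_0^2<4a_0$ for small $\delta$. Fix such a $\delta$.

\textit{3) The path:} Smooth the Jordan curve near its finitely many junctions. The change can be arbitrarily small in $C^1$, with curvature remaining in $(-1/\rho_R,1/\rho_L)$. The closing arcs touch the lips away from the junctions, so they are unaffected. Let the barriers follow the smoothed curve. They remain polar graphs with $u_-<u_+$ and $a_1^2-a_0^2<4a_0$.

Call the smoothed curve $\Gamma_b$, and let $K_b$ be its curvature. Define $\Gamma=\Gamma_b-b\,\bn$, reparametrized by arc length. Since $1+bK_b>0$, this curve is regular and has the same tangent direction as $\Gamma_b$. Its curvature $K_b/(1+bK_b)$ lies in $(-1,1)$, so $\Gamma$ is feasible.

\textit{4) Failure of global attraction:} Let $\kappa_c$ be a continuous steering law. If no solution converges to $\Lambda$, there is nothing to prove. Otherwise, by the Arzel\`a--Ascoli theorem, a sequence of translates of a converging solution tends to a solution contained in $\Lambda$. Since $\Lambda$ is embedded, every such solution runs around all of $\Lambda$. Hence $\Gamma_b$ is a trajectory.

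Each barrier consists of an arc of $\Gamma_b$, whose curvature equals $K$, and a closing arc. The closing arc of $u_+$ has curvature $1/\rho_L\ge K$, and that of $u_-$ has curvature $-1/\rho_R\le K$. By Lemma~\ref{lem:trap}, there is a closed trajectory between the barriers. Since $\Gamma_b$ does not stay between them, the corresponding periodic solution is not contained in $\Lambda$. It therefore does not converge to $\Lambda$.
\end{IEEEproof}

\end{document}
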